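# Re-smoothing for Low-Rank and Sparse Multi-task Learning: The Exact Trade-off Between Iterations and Factorizations

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task learning (MTL) can encode sparsity and low rank by penalizing the parameter matrix with both the $\ell_1$-norm and the trace norm. Either penalty alone can be optimized at the rate $O(1/k^2)$. For their sum, smoothing and splitting methods guarantee only $O(1/k)$. We recover $O(1/k^2)$ with iterations that cost one gradient and, up to a constant, one SVD. No strong convexity or error bound is assumed. The method replaces the scalar smoothing parameter by matrices and updates them only $O(\log\log k)$ times. With $J$ smoothing stages the rate is $k^{-(2-2^{1-J})}$, that is, $1/k,\ 1/k^{3/2},\ 1/k^{7/4},\dots$ The same rates hold for arbitrary sums of trace norms, and hence for linear and semidefinite programs. We prove two lower bounds. No method built from entrywise and spectral operations beats $1/k$ on the two-norm problem. For deterministic methods that use $J$ reweightings, the exponent $2-2^{1-J}$ is optimal for every $J$.

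## 1 Introduction

Multi-task learning fits related tasks together so that each needs less data. When clusters of tasks use their own features, the parameter matrix is both sparse and of low rank. Mei, Cao and Sun [14] therefore penalize it by the $\ell_1$-norm and the trace norm at once. Richard, Savalle and Vayatis [20] use the same penalty for matrix estimation.

The second norm has a computational price. With one norm, FISTA [6] converges at the rate $O(1/k^2)$. With two, [14] replaces the trace norm by its Moreau envelope with parameter $\mu$. The envelope has error of order $\mu$ and curvature $1/\mu$, and balancing these gives $O(1/k)$. Later general-purpose methods have the same exponent [7, 9, 17, 18]. Two observations guide our attempt to improve it:

- The conflict between precision and smoothness comes from using one $\mu$ in every direction. Where the solution is far from a kink of the norm, much heavier smoothing costs nothing.
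- A direction-dependent parameter changes the metric of the algorithm. Each new metric must be factorized, which costs as much as many SVDs. So the metric must change very rarely.

The question is thus how much each change of metric can buy. Our contributions are:

- We solve the two-norm problem at the rate $O(1/k^2)$, with the same order of cost per iteration as [14] and $\log_2\log_2k+O(1)$ rounds of factorization. A single round already gives $O(1/k^{3/2})$.
- We prove that $1/k$ is optimal on this same problem for all methods built from entrywise and spectral maps. These include the method of [14] and the usual proximal splitting methods.
- We determine the optimal exponent, $2-2^{1-J}$, for every number $J$ of metrics. In particular, about $\log_2\log_2k$ reweightings are necessary and sufficient for the rate $1/k^2$.

## 2 Notations and Preliminaries

For a matrix $Q$, we write $\|Q\|_1$ and $\|Q\|_\infty$ for the entrywise norms, and $\|Q\|_F$, $\|Q\|_2$, $\|Q\|_*$ for the Frobenius, operator and trace norms. The inner product is $\langle P,Q\rangle=\mathrm{Tr}(P^\top Q)$. The negative part of a vector or symmetric matrix $X$ is $X_-\ge0$. The symbol $O(\cdot)$ hides only absolute constants. We count arithmetic operations, and charge $O(pT\min(p,T))$ for an SVD of a $p\times T$ matrix.

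For $A,B\succ0$ with eigenvalues $a_i,b_j$, let
$$\|R\|_{A,B}^2=\sum_{i,j}\frac{R_{ij}^2}{a_i+b_j},$$
where $R$ is written in the eigenbases of $A$ and $B$. Comparing entries gives, for all $X$ and $t>0$,
$$\langle X,R\rangle\le \frac t4\big(\mathrm{Tr}\,X^\top AX+\mathrm{Tr}\,XBX^\top\big)+\frac1t\|R\|_{A,B}^2,\tag{1}$$
$$\|R\|_{A,B}^2\le \mathrm{Tr}\,R^\top A^{-1}R,\qquad \|R\|_{A,B}^2\le\tfrac12\|A^{-1/4}RB^{-1/4}\|_F^2.\tag{2}$$

We use the standard guarantee for FISTA ([6]; [5, Theorem 10.34]). Let $f$ be convex with $1$-Lipschitz gradient, let $r$ be proper, closed and convex, and let $w$ minimize $f+r$. Then $K$ steps from any $z_0$ give a point whose objective gap is at most $2\|z_0-w\|^2/K^2$.

## 3 Problem Formulation

There are $T$ tasks and $p$ features, and $d=\min(p,T)$. The problem of [14] is
$$\min_{W\in\mathbb R^{p\times T}}\ F(W)=\mathcal L(W)+\lambda_1\|W\|_1+\lambda_2\|W\|_*,\tag{3}$$
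where $\lambda_1,\lambda_2>0$ and the loss $\mathcal L$ is convex with $L$-Lipschitz gradient. A *factorization round* consists of $\max(p,T)$ independent Cholesky factorizations of order $d$. When $p\le T$, this is the work of setting up one ridge regression per task. Throughout, put
$$r_J=2-2^{1-J}.$$

**Theorem 1.** *Let $W^*$ minimize Eq (3), and let positive bounds $\sigma_\infty\ge\|W^*\|_\infty$ and $\sigma_{\rm op}\ge\|W^*\|_2$ be given. Set*
$$\Gamma_0=L\|W^*\|_F^2+\lambda_1pT\sigma_\infty+\lambda_2\max(p,T)\,\sigma_{\rm op}.$$
*For $0<\epsilon\le1/2$, Algorithm 1 returns $W$ with $F(W)-F(W^*)\le9\epsilon\Gamma_0$ within either of the following budgets:*

*(a) $O(J\epsilon^{-1/r_J})$ iterations and $J-1$ factorization rounds, for any chosen $J\ge1$;*

*(b) $O(\epsilon^{-1/2})$ iterations and at most $\log_2\log_2(1/\epsilon)$ factorization rounds.*

*An iteration costs one gradient of $\mathcal L$ and $O(pTd)$ operations. A factorization round costs $O(pTd^2)$ operations.*

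All proofs are in the appendix. Part (b) gives error $O(\Gamma_0/k^2)$ after $k$ iterations. With its constants made explicit, the bound of [14] is
$$O\big(L\|W^*\|_F^2/k^2+\lambda_2\sqrt d\,\|W^*\|_F/k\big).\tag{4}$$

To compare them, let $W^*$ be an $n\times n$ matrix with $c$ equal diagonal blocks of ones, as in the cluster model. The second term of Eq (4) is $\lambda_2\|W^*\|_*\cdot\sqrt{n/c}/k$. Theorem 1 replaces it by
$$\lambda_2\|W^*\|_*\cdot\frac{n/c}{k^2}+\lambda_1\|W^*\|_1\cdot\frac c{k^2}.$$
The relative error in the trace norm is squared.

We prove the theorem for a more general problem on a Euclidean space:
$$\min_x\ F(x)=\mathcal L(x)+h(x)+\sum_i\|\mathcal B_ix\|_*.\tag{5}$$
Here $h$ is proper, closed and convex, and $\mathcal B_i$ is a linear map into $\mathbb R^{p_i\times T_i}$ with $p_i\le T_i$. We allow $L=0$ if the $\mathcal B_i$ have trivial common kernel.

An absolute value is the trace norm of a $1\times1$ matrix, and a Euclidean norm is the trace norm of a row. So Eq (5) covers Eq (3), as well as the group and hierarchical variants in [14].

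## 4 Optimization Algorithm

We first build a smooth model of one trace norm around an earlier iterate. We then minimize a short sequence of such models and count the cost.

### 4.1 Smoothing Method

Consider one term $\|Y\|_*$ with $Y\in\mathbb R^{p\times T}$ and $p\le T$. Let $\mathcal Z=\{Z\in\mathbb R^{p\times T}:ZZ^\top=I\}$, so that $\|Y\|_*=\max_{Z\in\mathcal Z}\langle Z,Y\rangle$.

Split the columns into $m=\lceil T/p\rceil$ groups of size at most $p$. A subscript $g$ on a $p\times T$ matrix selects the columns in group $g$. The grouping keeps every eigendecomposition of order at most $2p$.

The smoothing parameter is a symmetric block-diagonal matrix $V=\mathrm{diag}(V_g)$, where $V_g$ has order $p+|g|$. Its total order is $\nu=mp+T\le3T$. Define $S(U)=\mathrm{diag}(S_g(U))$ and $\Lambda$ by
$$S_g(U)=\begin{pmatrix}-U_g\\ I\end{pmatrix}\begin{pmatrix}-U_g\\ I\end{pmatrix}^{\!\top},\qquad 
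\Lambda(Y,V)=\max_{Z\in\mathcal Z}\Big\{\langle Z,Y\rangle+\tfrac12\langle S(Z),V\rangle\Big\}.$$
If $V\succeq0$, then $\Lambda(Y,V)\ge\|Y\|_*$. The function $\Lambda$ is used only in the analysis.

Every $Y^*$ has a polar decomposition $Y^*=D^*Z^*$ with $D^*\succeq0$ and $Z^*\in\mathcal Z$. Its *lift* is the triple $(Y^*,D^*,V^*)$, where
$$V_g^*=\begin{pmatrix}I& Z_g^*\end{pmatrix}^{\!\top}D^*\begin{pmatrix}I& Z_g^*\end{pmatrix}.$$

Now fix an *anchor* $(\bar Y,\bar V)$ with $\bar V\succ0$, and a weight $\theta\in(0,1)$. Choose $\bar Z\in\mathcal Z$ with $\langle\bar Z,\bar Y\rangle=\|\bar Y\|_*$. For any $V$, write
$$C_g=\begin{pmatrix}I&-\bar Z_g\\0&I\end{pmatrix},\qquad 
C_g^\top V_gC_g=\begin{pmatrix}P_g&Q_g\\Q_g^\top&E_g\end{pmatrix}.$$
Let $A_g,B_g$ be the diagonal blocks of $C_g^\top\bar V_gC_g$, and let $M_g=\mathrm{diag}(A_g,B_g)$. With an auxiliary symmetric $p\times p$ variable $D$, the smooth model is the convex quadratic
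$$\Omega(Y,D,V)=\langle\bar Z,Y\rangle+\frac12\sum_g\mathrm{Tr}\,E_g+\frac3\theta\sum_g\Big(\|Y_g-D\bar Z_g-Q_g\|_{A_g,B_g}^2+\|P_g-D\|_{A_g,A_g}^2\Big).\tag{6}$$
Its metric is
$$\omega(Y,D,V)=\sum_g\Big(\mathrm{Tr}\,Y_g^\top A_g^{-1}Y_g+\mathrm{Tr}\,DA_g^{-1}D+\|M_g^{-1/4}C_g^\top V_gC_gM_g^{-1/4}\|_F^2\Big).$$

**Lemma 1 (precision).** *Let $\delta=\Lambda(\bar Y,\bar V)-\|\bar Y\|_*$. For all $Y,D,V$,*
$$\Lambda(\theta\bar Y+Y,V)\le\theta\|\bar Y\|_*+3\theta\delta+\Omega(Y,D,V).$$
*Every lift satisfies $\Omega(Y^*,D^*,V^*)=\|Y^*\|_*$.*

**Lemma 2 (smoothness).** *The quadratic part of $\Omega$ is at most $(15/\theta)\,\omega$. Every lift satisfies*
$$\omega(Y^*,D^*,V^*)\le14\,\|Y^*\|_2\,\mathrm{Tr}(\bar V^{-1}V^*).$$

These lemmas show how the conflict is avoided. The model has curvature of order $1/\theta$, but its error is $\theta$ times the error already reached at the anchor. Errors therefore multiply from stage to stage, while curvatures do not.

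This works provided $\mathrm{Tr}(\bar V^{-1}V^*)$ stays bounded, so that the solution stays close in each new metric. A log-determinant barrier will ensure this.

### 4.2 Approximate Proximal Method

Let $x^*$ minimize Eq (5), let $F^*=F(x^*)$, and let positive bounds $\sigma_i\ge\|\mathcal B_ix^*\|_2$ be given.

A stage starts from $(\bar x,(\bar V_i))$ and has parameters $\theta,\epsilon$. Let $\Omega_i,\omega_i$ be built from the anchor $(\mathcal B_i\bar x,\bar V_i)$. For $z=(u,(D_i,V_i)_i)$, define
$$\Phi(z)=\mathcal L(\theta\bar x+u)+h(\theta\bar x+u)+\sum_i\Omega_i(\mathcal B_iu,D_i,V_i),$$
$$\Psi(z)=\Phi(z)-\epsilon\sum_i\sigma_i\log\det V_i,\tag{7}$$
$$\|z\|^2_{\rm st}=L\|u\|^2+\frac{30}\theta\sum_i\omega_i(\mathcal B_iu,D_i,V_i).\tag{8}$$
The barrier is $+\infty$ unless every $V_i\succ0$. By Lemma 2, the loss and the $\Omega_i$ together have a $1$-Lipschitz gradient in the norm of Eq (8). We treat $h$ and the barrier by proximal steps.

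The analysis needs approximate stationarity, which the next lemma supplies. Its procedure runs FISTA on a sequence of regularized problems.

**Lemma 3.** *Let $\Psi=f+r$ on a Euclidean space, where $f$ is convex with $1$-Lipschitz gradient and $r$ is proper, closed and convex. Let $0<\gamma\le1$. In $O(\gamma^{-1/2})$ iterations one can compute a point $\hat z$ with a subgradient $e\in\partial\Psi(\hat z)$ such that*
$$\langle e,\hat z-z\rangle\le\gamma\|z\|^2\quad\text{for all }z.$$
*Each iteration evaluates $\nabla f$ once and the proximal map of a positive multiple of $r$ once.*

---

**Algorithm 1** Re-smoothing

**Input:** $x_0\in\mathrm{dom}\,h$, bounds $\sigma_i$, and a schedule $1=\epsilon_0\ge\epsilon_1\ge\dots\ge\epsilon_J>0$.

**Initialize:** $V_i^{(0)}=\sigma_iI$.

**For** $j=1,\dots,J$:

1. Set $\theta=\epsilon_j/(9\epsilon_{j-1})$.
2. Form Eq (7) and Eq (8) from $(x_{j-1},V^{(j-1)})$, with $\epsilon=\epsilon_j$.
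3. Apply Lemma 3 with $\gamma=\theta\epsilon_j/3000$ to obtain $(\hat u,\hat D,\hat V)$.
4. Set $x_j=\theta x_{j-1}+\hat u$ and $V^{(j)}=\hat V$.

**Output:** $x_J$.

---

**Theorem 2.** *Let $\Gamma=F(x_0)-F^*+L\|x^*\|^2+\sum_iT_i\sigma_i$. For every schedule, stage $j$ takes $O(\sqrt{\epsilon_{j-1}}/\epsilon_j)$ iterations, and*
$$F(x_j)-F^*\le6\epsilon_j\Gamma.$$
*For $0<\epsilon\le1/2$, suitable schedules reach $\epsilon_J=\epsilon$*

*(a) in $O(J\epsilon^{-1/r_J})$ iterations, for any given $J\ge1$;*

*(b) in $O(\epsilon^{-1/2})$ iterations, with $J\le1+\log_2\log_2(1/\epsilon)$.*

### 4.3 Time complexity analysis

The norm in Eq (8) separates the variables, so a proximal step has three independent parts.

- **The blocks $V_g$.** In the coordinates $M_g^{-1/4}C_g^\top V_gC_gM_g^{-1/4}$, the metric is Euclidean and $\log\det$ changes by a constant. The proximal map of $-\tau\log\det$ sends each eigenvalue $s$ to $(s+\sqrt{s^2+4\tau})/2$.
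- **The matrix $D$.** This step is a Lyapunov equation with coefficient $\sum_gA_g^{-1}$.
- **The variable $u$.** This is a proximal step for $h$ in the metric
$$\langle u,\mathcal Hu\rangle=L\|u\|^2+\frac{30}\theta\sum_{i,g}\mathrm{Tr}\,(\mathcal B_iu)_g^\top A_{i,g}^{-1}(\mathcal B_iu)_g,\tag{9}$$
which is fixed during a stage.

For term $i$, the first two parts and the gradient of $\Omega_i$ take $O(p_i^3)$ operations per group, hence $O(T_ip_i^2)$ in total.

In Eq (9), each $A_{i,g}^{-1}$ multiplies from the left only. For Eq (3), this means that $\mathcal H$ decouples across the columns of $W$, or across its rows if $p>T$. That is why an iteration is as cheap as an SVD.

The method also applies to conic programs, where it keeps the iteration structure of ADMM.

**Corollary 1.** *Consider $\min\{\langle C,X\rangle:\mathcal AX=b,\ X\succeq0\}$ over symmetric $n\times n$ matrices. Suppose it has an optimal $X^*$ and an optimal dual slack $S^*$ with zero duality gap, and that positive bounds $\sigma\ge\|X^*\|_2$ and $\tau\ge\|S^*\|_2$ are given. For $0<\epsilon\le1/2$, Algorithm 1 finds $X$ with $\mathcal AX=b$ and*
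$$\max\big\{|\langle C,X-X^*\rangle|,\ \tau\,\mathrm{Tr}\,X_-\big\}\le18\,\epsilon\, n\sigma\tau$$
*in $O(\epsilon^{-1/2})$ iterations. Each costs $O(n^3)$ operations and one weighted projection onto $\{\mathcal AX=b\}$. At most $1+\log_2\log_2(1/\epsilon)$ weightings occur.*

## 5 Related Work

Two lines of work are closest to ours. The first is smoothing and splitting in a fixed metric. Nesterov's smoothing [15] underlies [14], PRISMA [17] and the conditional gradient variant [3]. Accelerated primal-dual methods [7] and three-operator splitting [9, 18] also apply to Eq (3). Their general guarantees are no better than $O(1/k)$. Faster rates in this line rely on extra assumptions, such as error bounds [24] or strong convexity of the dual [8]. Woodworth and Srebro [22] prove that $1/k$ is optimal for sums of unknown functions given by proximal oracles. Our Theorem 3 concerns the two explicit norms, and it allows maps that are not proximal.

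The second line changes the metric. It includes the alternating scheme for multi-task feature learning [2], reweighted least squares [10], interior-point methods [16] and online scaling [25]. Lin et al. [13] solve barrier subproblems by ADMM. Xiong and Freund [23] rescale a conic program by a central-path Hessian before running a first-order method, which is the idea closest to ours. A recent high-accuracy algorithm for linear programs [26] follows the central path in logarithmically many stages. Our results differ in two ways:

- Standard reweighting and interior-point analyses use polynomially many metrics. We use doubly logarithmically many, and prove that this is necessary.
- The first-order method itself produces each new metric, and its work is included in the bound. No central point or condition measure is assumed.

Several ingredients are borrowed. The lift is the semidefinite form of the trace norm [11], and the per-task decoupling appears in [2]. Controlling $\mathrm{Tr}(V^{-1}V^*)$ by a barrier is a standard central-path argument. Lemma 3 combines accumulative regularization [1, 12] with a relative error criterion as in [21]. Our lower bounds adapt the chain constructions of [4, 22]. A similar sequence of exponents occurs in batched bandits [19].

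## 6 Lower Bounds

### 6.1 Methods without factorization

Take the square loss $\mathcal L(W)=\frac L2\|W-Y\|_F^2$. A *splitting method* keeps a list of matrices $W_0=Y,W_1,\dots$ It may append linear combinations for free, which includes gradient steps. In each *round*, it appends finitely many matrices of one of two kinds:

- **Entrywise:** the $(a,b)$ entry is $\varphi((W_0)_{ab},(W_1)_{ab},\dots)$ for an odd function $\varphi$.
- **Spectral:** the matrix is $\Theta(W_0,W_1,\dots)$, where $\Theta(UW_0V^\top,UW_1V^\top,\dots)=U\Theta(W_0,W_1,\dots)V^\top$ for all orthogonal $U,V$.

The functions and coefficients may depend arbitrarily on the instance. Soft-thresholding is entrywise, and singular value thresholding is spectral. So the model includes the method of [14], generalized forward-backward splitting, ADMM and primal-dual splitting, each started at zero with any scalar parameters.

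**Theorem 3.** *For every $k\ge1$, there is an instance of Eq (3) with $p=T\le32k^2$ on which every matrix $W$ produced in $k$ rounds satisfies*
$$F(W)-F(W^*)\ge\max\Big\{\frac{\lambda_2\sqrt d\,\|W^*\|_F}{64k},\ \frac{\Gamma_0}{400k}\Big\}.$$
*Here $\Gamma_0$ is computed with $\sigma_\infty=\|W^*\|_\infty$ and $\sigma_{\rm op}=\|W^*\|_2$.*

Thus the $1/k$ term in Eq (4) is optimal for splitting methods. On the same instance, Algorithm 1 goes below this error in $O(\sqrt k)$ iterations.

### 6.2 Methods with $J$ metrics

The full trade-off already appears for a single noiseless task:
$$\min\|x\|_1\quad\text{subject to}\quad x\in\mathcal A,\tag{10}$$
where $\mathcal A\subseteq\mathbb R^m$ is an affine subspace. A *query* consists of a vector $v$ and a positive diagonal matrix $H$. The answer is the projection of $v$ onto $\mathcal A$ in the metric $H$. A *$J$-metric method* is a deterministic algorithm that accesses $\mathcal A$ only through queries and changes $H$ at most $J-1$ times.

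On Eq (10), Algorithm 1 is such a method, with one query per iteration. Suppose $\|x^*\|_\infty\le\sigma$, and let $x_0$ be the Euclidean projection of the origin. Then $\|x_0\|_1\le m\sigma$, so $\Gamma\le2m\sigma$. By Theorem 2, the error after $k$ queries is $O(m\sigma(k/J)^{-r_J})$.

**Theorem 4.** *Let $k,J\ge1$, $m=128J(k+1)^3$ and $\sigma=2$. For every $J$-metric method making $k$ queries, there is an instance of Eq (10) with a minimizer satisfying $\|x^*\|_\infty\le\sigma$ on which the output $\hat x$ is infeasible or satisfies*
$$\|\hat x\|_1-\|x^*\|_1\ge\frac{m\sigma}{123\,J\,4^J}\,(k+1)^{-r_J}.$$

Hence $r_J$ is the optimal exponent for each $J$. Moreover, error $O(m\sigma/k^2)$ requires $k^{2^{1-J}}=O(J4^J)$. This forces $J\ge(1-o(1))\log_2\log_2k$, which matches Theorem 2(b).

### 6.3 Discussions

The results have the following limits.

1. A factorization round costs as much as $d$ SVDs, and its factors occupy $O(pTd)$ memory. Running time improves on [14] only when that method needs more than about $d$ iterations.
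2. For very unbalanced shapes, or for solutions with a few dominant entries or singular values, Eq (4) can be smaller than $\Gamma_0/k^2$ until $k$ is large.
3. Algorithm 1 needs bounds on the solution. If they are unknown, one can try powers of two and keep the best objective value.
4. The lower bounds count rounds and queries, not arithmetic operations.
5. We have not optimized the absolute constants, which are large, and we report no experiments.

## 7 Conclusion and Future Work

Encoding sparsity and low rank together need not cost the accelerated rate. The rate $1/k$ is optimal for methods that only alternate entrywise and spectral operations. Each update of a matrix-valued smoothing parameter halves the distance from the exponent to $2$, and no deterministic reweighting method does better. Natural next steps are to replace $\max(p,T)$ by $\min(p,T)$ in $\Gamma_0$, to extend Theorem 4 to randomized methods, and to find a version with practical constants.

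## References

[1] Z. Allen-Zhu. How to make the gradients small stochastically. In *NeurIPS*, 2018.

[2] A. Argyriou, T. Evgeniou, and M. Pontil. Convex multi-task feature learning. *Machine Learning*, 73, 2008.

[3] A. Argyriou, M. Signoretto, and J. Suykens. Hybrid conditional gradient-smoothing algorithms with applications to sparse and low rank regularization. arXiv:1404.3591, 2014.

[4] Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. In *NIPS*, 2015.

[5] A. Beck. *First-Order Methods in Optimization*. SIAM, 2017.

[6] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sciences*, 2, 2009.

[7] Y. Chen, G. Lan, and Y. Ouyang. Optimal primal-dual methods for a class of saddle point problems. *SIAM J. Optimization*, 24, 2014.

[8] L. Condat, A. Sadiev, and P. Richtárik. A Nesterov-accelerated primal-dual splitting algorithm for convex nonsmooth optimization. arXiv:2604.09245, 2026.

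[9] D. Davis and W. Yin. A three-operator splitting scheme and its optimization applications. *Set-Valued and Variational Analysis*, 25, 2017.

[10] A. Ene and A. Vladu. Improved convergence for $\ell_1$ and $\ell_\infty$ regression via iteratively reweighted least squares. In *ICML*, 2019.

[11] M. Fazel, H. Hindi, and S. Boyd. A rank minimization heuristic with application to minimum order system approximation. In *American Control Conference*, 2001.

[12] G. Lan, Y. Ouyang, and Z. Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139, 2023.

[13] T. Lin, S. Ma, Y. Ye, and S. Zhang. An ADMM-based interior-point method for large-scale linear programming. *Optimization Methods and Software*, 36, 2021.

[14] S. Mei, B. Cao, and J. Sun. Encoding low-rank and sparse structures simultaneously in multi-task learning. Manuscript.

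[15] Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 103, 2005.

[16] Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[17] F. Orabona, A. Argyriou, and N. Srebro. PRISMA: Proximal iterative smoothing algorithm. arXiv:1206.2372, 2012.

[18] F. Pedregosa and G. Gidel. Adaptive three operator splitting. In *ICML*, 2018.

[19] V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg. Batched bandit problems. *Annals of Statistics*, 44, 2016.

[20] E. Richard, P.-A. Savalle, and N. Vayatis. Estimation of simultaneously sparse and low rank matrices. In *ICML*, 2012.

[21] M. Solodov and B. Svaiter. A hybrid projection-proximal point algorithm. *J. Convex Analysis*, 6, 1999.

[22] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In *NIPS*, 2016.

[23] Z. Xiong and R. Freund. The role of level-set geometry on the performance of PDHG for conic linear optimization. arXiv:2406.01942, 2024.

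[24] Y. Xu, Y. Yan, Q. Lin, and T. Yang. Homotopy smoothing for non-smooth problems with lower complexity than $O(1/\epsilon)$. In *NIPS*, 2016.

[25] W. Zhang, W. Gao, and M. Udell. Operator splitting methods with online scaling. arXiv:2609.10732, 2026.

[26] Solving linear programs in truly matrix multiplication time. arXiv:2612.24403, 2026.

## 8 Appendix

### 8.1 Proof of Theorem 1

We apply Theorem 2, which is proved in Section 8.2. Transposing if necessary, assume $p\le T$. In Eq (5), take $h=0$ and the following terms:

- one term $\lambda_2W$, with bound $\lambda_2\sigma_{\rm op}$;
- $pT$ scalar terms $\lambda_1w_{ab}$, each with bound $\lambda_1\sigma_\infty$.

Start at $W=0$. Since $-\nabla\mathcal L(W^*)$ is a subgradient of the regularizing norm at $W^*$, that norm equals $-\langle\nabla\mathcal L(W^*),W^*\rangle$ there. Smoothness then gives $F(0)\le F(W^*)+\frac L2\|W^*\|_F^2$. Hence $\Gamma\le\frac32\Gamma_0$, and Theorem 2 gives the error and iteration bounds.

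The operator $\mathcal H$ of Eq (9) acts on a column in group $g$ by the $p\times p$ matrix
$$LI+\tfrac{30}\theta\big(\lambda_2^2A_g^{-1}+\text{a positive diagonal matrix}\big).$$
In the first stage these matrices are diagonal. In each later stage, one factorization round lets us apply $\mathcal H^{-1}$ in $O(Tp^2)$ operations. By Section 4.3, the rest of an iteration costs one gradient and $O(Tp^2)$ operations. Computing $\bar Z$ and the eigendecompositions at the start of a stage also costs $O(Tp^2)$. □

### 8.2 Proof of Theorem 2

We first prove the three lemmas.

*Proof of Lemma 1.* Fix $Z\in\mathcal Z$. Put $U=Z-\bar Z$ and $s=\|\bar Y\|_*-\langle Z,\bar Y\rangle$. Then $\|U_g\|_2\le2$ and $S_g(Z)=C_gS_g(U)C_g^\top$.

From $ZZ^\top=\bar Z\bar Z^\top$ we get $\langle U,D\bar Z\rangle+\frac12\langle UU^\top,D\rangle=0$ for every symmetric $D$. Therefore
$$\langle Z,Y\rangle+\tfrac12\langle S(Z),V\rangle=\langle\bar Z,Y\rangle+\sum_g\Big(\tfrac12\mathrm{Tr}\,E_g+\langle U_g,Y_g-D\bar Z_g-Q_g\rangle+\langle\tfrac12U_gU_g^\top,P_g-D\rangle\Big).$$
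Let $a=\sum_g\mathrm{Tr}\,U_g^\top A_gU_g$ and $b=\sum_g\mathrm{Tr}\,B_g$. Apply Eq (1) with $t=\theta/3$ to the last two inner products. Using $\|U_g\|_2\le2$, we obtain
$$\langle Z,Y\rangle+\tfrac12\langle S(Z),V\rangle\le\Omega(Y,D,V)+\tfrac\theta{12}(a+4b+2a).\tag{11}$$

The definition of $\delta$ gives
$$b=\langle S(\bar Z),\bar V\rangle\le2\delta,\qquad\langle S(Z),\bar V\rangle\le2(\delta+s).$$
The matrix $A_g$ is also the upper left block of $\bar V_g$. Hence
$$a=\sum_g\Big\|\bar V_g^{1/2}\Big[\begin{pmatrix}-Z_g\\I\end{pmatrix}-\begin{pmatrix}-\bar Z_g\\I\end{pmatrix}\Big]\Big\|_F^2\le2\langle S(Z),\bar V\rangle+2b\le8\delta+4s.$$
So the last term of Eq (11) is at most $\theta s+3\theta\delta$. Add $\theta\langle Z,\bar Y\rangle=\theta\|\bar Y\|_*-\theta s$ and maximize over $Z$. This proves the inequality.

For a lift, put $U^*=Z^*-\bar Z$. Then
$$C_g^\top V_g^*C_g=\begin{pmatrix}I&U_g^*\end{pmatrix}^{\!\top}D^*\begin{pmatrix}I&U_g^*\end{pmatrix}.\tag{12}$$
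Thus $P_g=D^*$ and $Q_g=Y_g^*-D^*\bar Z_g$, so both penalties in Eq (6) vanish. Finally,
$$\tfrac12\sum_g\mathrm{Tr}\,E_g=\tfrac12\langle D^*,U^*U^{*\top}\rangle=\mathrm{Tr}\,D^*-\langle\bar Z,Y^*\rangle,$$
and $\mathrm{Tr}\,D^*=\|Y^*\|_*$. □

*Proof of Lemma 2.* By Eq (2) and $\|\bar Z_g\|_2\le1$, the two squared norms for group $g$ in Eq (6) sum to at most
$$3\,\mathrm{Tr}\,Y_g^\top A_g^{-1}Y_g+5\,\mathrm{Tr}\,DA_g^{-1}D+\tfrac32\|A_g^{-1/4}Q_gB_g^{-1/4}\|_F^2+\|A_g^{-1/4}P_gA_g^{-1/4}\|_F^2.$$
The sum over $g$ is at most $5\omega$, which proves the first claim.

For the second, let $\sigma=\|Y^*\|_2$ and let $X_g$ be the matrix in Eq (12). Then $0\preceq X_g\preceq5\sigma I$. Each of the first two terms of $\omega$ is at most
$$\sigma\,\mathrm{Tr}\,A_g^{-1}D^*\le\sigma\,\mathrm{Tr}\,M_g^{-1}X_g.$$
By the AM-GM inequality in the eigenbasis of $M_g$, the third term is at most
$$\mathrm{Tr}\,M_g^{-1}X_g^2\le5\sigma\,\mathrm{Tr}\,M_g^{-1}X_g.$$
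A positive semidefinite $2\times2$ block matrix is dominated by twice its block diagonal, so $C_g^\top\bar V_gC_g\preceq2M_g$. This gives $\mathrm{Tr}\,M_g^{-1}X_g\le2\,\mathrm{Tr}\,\bar V_g^{-1}V_g^*$. Summing over $g$ proves the claim. □

*Proof of Lemma 3.* Put $\gamma_s=4^s\gamma/2$, $\eta=1/100$ and $z_0=0$. Let $S\ge1$ be the least index with $\gamma_S\ge1$. Define
$$\Psi_s(z)=\Psi(z)+\sum_{t=0}^s\frac{\gamma_t}2\|z-z_t\|^2,\qquad w_s=\arg\min\Psi_s,\qquad d_s=\|z_s-w_s\|.$$
We treat the added quadratics as part of $r$. The resulting proximal map reduces to that of a multiple of $r$.

For $s<S$, obtain $z_{s+1}$ by $\lceil2/(\eta\sqrt{\gamma_s})\rceil$ steps of FISTA on $\Psi_s$, started at $z_s$. Obtain $\hat z$ by one proximal gradient step of size $1$ on $\Psi_S$, started at $z_S$. The total number of steps is $O(\gamma^{-1/2})$.

Strong convexity and the FISTA bound give $\|z_{s+1}-w_s\|\le\eta d_s$. The inequalities $\Psi_{s+1}(w_{s+1})\le\Psi_{s+1}(w_s)$ and $\Psi_s(w_s)\le\Psi_s(w_{s+1})$ give $d_{s+1}\le\|z_{s+1}-w_s\|$. Thus $d_s\le\eta^sd_0$ and $\|z_{s+1}-z_s\|\le2d_s$.

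The last step is nonexpansive and fixes $w_S$, so $\|\hat z-z_S\|\le2d_S$. It follows that
$$\|\hat z-z_s\|\le3\eta^sd_0\quad(s\le S),\qquad\|\hat z\|\ge\|w_0\|-\|z_1-w_0\|-\|\hat z-z_1\|\ge0.96\,d_0.$$

The optimality condition of the last step shows that $e=-\gamma_0\hat z+\rho$ lies in $\partial\Psi(\hat z)$, where
$$\rho=\nabla f(\hat z)-\nabla f(z_S)-(\hat z-z_S)-\sum_{s=1}^S\gamma_s(\hat z-z_s).$$
Since $\gamma_S\ge1$,
$$\|\rho\|\le3\sum_{s=1}^S\gamma_s\|\hat z-z_s\|\le9\gamma_0d_0\frac{4\eta}{1-4\eta}\le\frac{\gamma_0}2\|\hat z\|.$$
Therefore
$$\langle e,\hat z-z\rangle\le-\tfrac12\gamma_0\|\hat z\|^2+\tfrac32\gamma_0\|\hat z\|\|z\|\le\tfrac98\gamma_0\|z\|^2\le\gamma\|z\|^2.\qquad\square$$

*Proof of Theorem 2.* Let $(\mathcal B_ix^*,D_i^*,V_i^*)$ be lifts. We track two nonnegative quantities:
$$\Delta_j=\mathcal L(x_j)+h(x_j)+\sum_i\Lambda(\mathcal B_ix_j,V_i^{(j)})-F^*,\qquad\beta_j=\sum_i\sigma_i\,\mathrm{Tr}\big((V_i^{(j)})^{-1}V_i^*\big).$$
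Since $F(x_j)-F^*\le\Delta_j$, it suffices to prove by induction that
$$\Delta_j\le6\epsilon_j\Gamma,\qquad\beta_j\le7\Gamma.\tag{13}$$

*Base case.* For a $p\times T$ term with bound $\sigma$, we have $\Lambda(Y,\sigma I)=\|Y\|_*+\sigma(p+T)/2$ and $\mathrm{Tr}\,V^*=(m+1)\mathrm{Tr}\,D^*\le3T\sigma$. Hence $\Delta_0\le\Gamma$ and $\beta_0\le3\Gamma$.

*Inductive step.* Consider stage $j$. Put $\bar x=x_{j-1}$ and $z^*=(1-\theta)(x^*,(D_i^*,V_i^*)_i)$. Subtracting the gradient of the barrier from the subgradient of Lemma 3 gives a subgradient of $\Phi$ at $\hat z$. Convexity of $\Phi$ then yields
$$\Phi(\hat z)-\Phi(z^*)\le\gamma\|z^*\|_{\rm st}^2+\epsilon_j\sum_i\sigma_i\nu_i-(1-\theta)\epsilon_j\beta_j.\tag{14}$$

We bound each part. First, $\sum_i\sigma_i\nu_i\le3\Gamma$. Second, Lemma 2 and the induction hypothesis give
$$\gamma\|z^*\|_{\rm st}^2\le\gamma\Big(\Gamma+\frac{420}\theta\beta_{j-1}\Big)\le\frac{3000\gamma}\theta\Gamma=\epsilon_j\Gamma.$$
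Third, a positive multiple of a lift is a lift. So Lemma 1 and the convexity of $\mathcal L+h$ give
$$\Phi(z^*)\le\theta(\mathcal L+h)(\bar x)+(1-\theta)F^*.$$
Fourth, let $\delta_i\ge0$ be the value of $\delta$ for term $i$. Lemma 1 gives
$$\Delta_j+F^*\le\Phi(\hat z)+\theta\sum_i\|\mathcal B_i\bar x\|_*+3\theta\sum_i\delta_i.$$

Now $\Delta_{j-1}=F(\bar x)-F^*+\sum_i\delta_i$. Substituting the four bounds into Eq (14),
$$\Delta_j+(1-\theta)\epsilon_j\beta_j\le3\theta\Delta_{j-1}+4\epsilon_j\Gamma\le6\epsilon_j\Gamma.$$
Both terms on the left are nonnegative and $\theta\le1/9$, so Eq (13) follows. The stage takes $O(\gamma^{-1/2})=O(\sqrt{\epsilon_{j-1}}/\epsilon_j)$ iterations.

*Schedule (a).* Let $K=\epsilon^{-1/r_J}$ and $\epsilon_j=K^{-r_j}$, where $r_0=0$. Since $r_j=1+r_{j-1}/2$, we have $\sqrt{\epsilon_{j-1}}/\epsilon_j=K$ for every $j$.

*Schedule (b).* Let $q_i=2^{2^i-1+2i}$, and let $J$ be the least index with $\epsilon q_J\ge1$. Then $1\le J\le1+\log_2\log_2(1/\epsilon)$. Set $\epsilon_j=\epsilon q_{J-j}$ for $j\ge1$, and note that $\epsilon_0\le\epsilon q_J$. Since $\sqrt{q_{i+1}}/q_i=2^{3/2-i}$,
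$$\sum_j\frac{\sqrt{\epsilon_{j-1}}}{\epsilon_j}\le2^{5/2}\epsilon^{-1/2}.\qquad\square$$

*Proof of Corollary 1.* Let $h$ be the indicator of $\{\mathcal AX=b\}$, and on that set let
$$F(X)=\langle C-\tau I,X\rangle+\|\tau X\|_*=\langle C,X\rangle+2\tau\,\mathrm{Tr}\,X_-.$$
On the same set, $\langle C,X-X^*\rangle=\langle S^*,X\rangle\ge-\tau\,\mathrm{Tr}\,X_-$. So $X^*$ minimizes $F$, and $F(X)-F^*$ bounds both quantities in the corollary.

Let $X_0$ be the solution of $\mathcal AX=b$ of least Frobenius norm. It is a projection in the metric of the first stage, and
$$F(X_0)-F^*\le2\tau\|X_0\|_*\le2\tau\sqrt n\,\|X^*\|_F\le2n\sigma\tau.$$
Thus $\Gamma\le3n\sigma\tau$ with $L=0$, and Theorem 2(b) applies. □

### 8.3 Proof of Theorem 3

The idea is to embed a long cycle whose even edges are seen only by entrywise maps and whose odd edges are seen only by spectral maps.

**The cycle.** Let $K=2^\ell$ with $2k+1\le K\le4k$. Enumerate the elements $a_j$ and the characters $\chi_j\in\{\pm1\}^K$ of $\mathbb F_2^\ell$, with indices modulo $K$. Let $\Pi_j$ be the permutation matrix of translation by $a_j$, and let $P_j=\chi_j\chi_j^\top/K$. Define
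$$G_{2j}=\Pi_j\otimes P_j,\qquad G_{2j+1}=\Pi_j\otimes P_{j+1},\qquad W(x)=\sum_{i\in\mathbb Z_{2K}}x_iG_i.$$
The $G_i$ are mutually orthogonal, with $\|G_i\|_F^2=K$. They have two further properties.

(E) The $\Pi_j$ have disjoint supports. On the support of $G_{2j}$, the entries of $W(x)$ are $(G_{2j})_{ab}(x_{2j}\pm x_{2j+1})$, where $|(G_{2j})_{ab}|=1/K$. Each sign occurs in half of the positions.

(S) The vectors $\chi\otimes\chi_j$, with $\chi$ a character, form a common orthogonal eigenbasis. The corresponding eigenvalue of $W(x)$ is $\chi(a_j)(x_{2j}\pm x_{2j-1})$. Each sign occurs for half of the $\chi$.

**The instance.** Let $p=T=2K^2$, $\lambda_1=1/K^2$, $\lambda_2=1/K$ and $L=1/(2K^2)$. With $e_0$ the unit vector at node $0$, let
$$Y=2K\big(W(\mathbf 1+e_0)\oplus W(\mathbf 1)\big).$$
We claim that $W^*=W(\mathbf 1)\oplus0$.

For $\alpha\in[0,1]^{2K}$, let $Z_{\rm e}$ and $Z_{\rm o}$ be the sums of $(\alpha_iG_i+(1-\alpha_i)G_{i+1})/K$ over even and odd $i$, respectively. By (E) and (S),
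$$\|Z_{\rm e}\|_\infty\le\lambda_1,\qquad\langle Z_{\rm e},W(\mathbf 1)\rangle=K=\lambda_1\|W(\mathbf 1)\|_1,$$
$$\|Z_{\rm o}\|_2\le\lambda_2,\qquad\langle Z_{\rm o},W(\mathbf 1)\rangle=K=\lambda_2\|W(\mathbf 1)\|_*.$$
So they are subgradients of the two penalties, both at $W(\mathbf 1)$ and at $0$. Their sum is $W(s)/K$, where $s_i=1+\alpha_i-\alpha_{i-1}$.

In the first block, take $\alpha_i=1-i/(2K)$ for $0\le i<2K$. This gives $s=(1-\frac1{2K})\mathbf 1+e_0$. In the second block, take $\alpha$ constant, which gives $s=\mathbf 1$. The direct sum of the two subgradients equals $L(Y-W^*)$, which proves the claim.

We have $\|W^*\|_F^2=2K^2$, $\|W^*\|_\infty=2/K$ and $\|W^*\|_2=2$. Therefore
$$\Gamma_0=12K+1\le49k,\qquad\lambda_2\sqrt d\,\|W^*\|_F=2K\le8k.\tag{15}$$

**The invariant.** After $t$ rounds, every matrix in the list has the form $W(x)\oplus W(c\mathbf 1)$, where $x_i=c$ at all nodes of cyclic distance more than $t$ from $0$. The number $c$ may depend on the matrix. This holds for $Y$, and it is preserved by linear combinations.

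By (E), an entrywise round applies one odd function to the tuples of sums $x_{2j}+x_{2j+1}$ and differences $x_{2j}-x_{2j+1}$, in both blocks. Zeros stay zero. A pair whose two coordinates equal $c$ in every listed matrix is therefore sent to a pair $(c',c')$, with the same $c'$ for all such pairs. So the exceptional region grows by at most one node on each side.

For a spectral round, work in the basis of (S), in which all inputs are diagonal. Any pair $(U,V)$ that fixes the inputs also fixes the output. We use three such symmetries:

- Conjugation by diagonal sign matrices shows that the output is diagonal.
- Signed transpositions show that positions with equal or opposite input tuples have equal or opposite outputs, respectively.
- A one-sided sign change shows that a zero input tuple has zero output.

Thus the round applies one odd function to the tuples of diagonal entries. By (S), the preceding argument applies to the pairs $(x_{2j-1},x_{2j})$.

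**The error.** After $k$ rounds, at least $2K-(2k+1)\ge K$ nodes satisfy $x_i=c$. Since $F$ is $L$-strongly convex,
$$F(W)-F(W^*)\ge\frac L2\|W-W^*\|_F^2\ge\frac L2\,K^2\big((c-1)^2+c^2\big)\ge\frac18.$$
Together with Eq (15), this proves the theorem. □

### 8.4 Proof of Theorem 4

Let $K=k+1$ and $n=128K^3$. Treat the output $\hat x$ as a $K$-th query in the last metric. If $\hat x$ is feasible, it equals the answer to that query.

Split the $m=Jn$ coordinates into $J$ blocks of size $n$. Put
$$\kappa_j=K^{2^{1-j}},\qquad\phi_j=\frac{\kappa_j}{8K},\qquad s_j=\Big\lceil\frac{\phi_jn}{4K}\Big\rceil.$$
Then $\phi_j\le1/8$, $\phi_jn\ge16K^2$ and $s_j\ge2(K+2)$.

An adversary builds $\mathcal A$ by adding equations. Initially, the coordinates in block $j$ must sum to $\phi_jn$, for each $j$. Each query is answered by projecting onto the current subspace. Every equation added later will hold at all earlier answers. Hence all answers are also projections onto the final subspace.

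The adversary also keeps an affine function $\delta$ that equals $1$ at every answer given so far. Initially there are no answers, and $\delta\equiv0$.

**Opening a block.** When the $j$-th metric $H$ first appears, let $I$ be the half of block $j$ with the smallest diagonal entries of $H$. Consider the vectors $b$ supported on block $j$, with entries in $[0,1]$, such that
$$\langle b,y\rangle=\phi_j\langle\mathbf 1_{\text{block }j},y\rangle$$
whenever $y$ is an earlier answer, $\mathbf 1$ or $\mathbf 1_I$. This polytope contains $\phi_j\mathbf 1_{\text{block }j}$ and is cut out by at most $K+1$ equations. Choose a vertex $b$. It has at most $K+1$ fractional entries. Add the equation
$$\langle b,x\rangle=\phi_j^2n\,\delta(x),\tag{16}$$
which holds at all earlier answers.

At least $\phi_jn/2-K-1\ge Ks_j$ coordinates in $I$ have $b_i=1$. At least as many coordinates of the block outside $I$ have $b_i=0$. Reserve $K$ disjoint sets of size $s_j$ of each kind.

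**Answering a query.** Given $v$ and the current metric $H$, take an unused reserved set $A$ on which $b=0$, and an unused reserved set $B$ on which $b=1$.

Choose $u$ supported on $A$ and $w$ supported on $B$, with entries in $[-1,1]$, each orthogonal to $v$, $\mathbf 1$, $H^{-1}\mathbf 1$ and all earlier answers. These are at most $K+2$ equations. Taking vertices gives $\|u\|^2,\|w\|^2\ge s_j/2$.

Rescale $w$ so that $w^\top H^{-1}w=u^\top H^{-1}u$. The entries of $H^{-1}$ on $B$ are at least those on $A$, so after rescaling $\|w\|_\infty\le\sqrt2$. Add the equation
$$\delta(x)=1-\frac{\langle u-w,x\rangle}{\|u\|^2},\tag{17}$$
and then replace $\delta$ by
$$\delta'(x)=1-\frac{\langle u+w,x\rangle}{\|u\|^2}.$$
Earlier answers satisfy Eq (17) and $\delta'=1$.

For the new answer $x$, the vector $H(x-v)$ is a combination of the normals of the equations. On $A\cup B$, these normals lie in the span of $\mathbf 1_A$, $\mathbf 1_B$ and $u-w$. Our choices make $u+w$ orthogonal to $v$, $H^{-1}\mathbf 1_A$, $H^{-1}\mathbf 1_B$ and $H^{-1}(u-w)$. So $\langle u+w,x\rangle=0$, and $\delta'(x)=1$ as required.

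**A bounded solution.** At any time, define $x^*=\mathbf 1+u$ on each used set $A$, and $x^*=0$ on the support of each $b$. In block $j$ this assigns total mass at most $Ks_j\le\phi_jn$, and leaves at least $n/2$ coordinates unassigned. Spread the remaining mass evenly over those coordinates.

Then $0\le x^*\le2$. Every version of $\delta$ vanishes at $x^*$, and all equations hold. In particular, the subspace is never empty. The coordinate sum is constant on $\mathcal A$, so
$$\|x\|_1-\|x^*\|_1=2\|x_-\|_1\quad\text{for all }x\in\mathcal A.\tag{18}$$
Thus $x^*$ is a minimizer.

**The error.** Let $x$ be the last answer, and put $\eta=\|x_-\|_1/n$. Let $J'\le J$ be the number of opened blocks. Let $\delta_j$ be the value at $x$ of the last version of $\delta$ created under metric $j$. Then $\delta_0=0$ and $\delta_{J'}=1$.

In block $j$, Eq (16) gives
$$\sum_{i:\,b_i=1}|x_i|\le\langle b,x\rangle+2\|x_-\|_1\le n\big(\phi_j^2|\delta_{j-1}|+2\eta\big).$$
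By Eq (17), each query changes the value of $\delta$ at $x$ by
$$\frac{2|\langle w,x\rangle|}{\|u\|^2}\le\frac{4\sqrt2}{s_j}\sum_{i\in B}|x_i|\le\frac{23K}{\phi_jn}\sum_{i\in B}|x_i|.$$
The sets $B$ are disjoint, so
$$|\delta_j|\le(1+23K\phi_j)|\delta_{j-1}|+\frac{46K\eta}{\phi_j}\le4\kappa_j|\delta_{j-1}|+\frac{368K^2\eta}{\kappa_j}.$$

Since $\kappa_{j-1}=\kappa_j^2$, the numbers $y_j=\kappa_j|\delta_j|$ satisfy $y_j\le4y_{j-1}+368K^2\eta$, with $y_0=0$. Hence
$$\kappa_J\le\kappa_{J'}=y_{J'}\le123\cdot4^JK^2\eta.$$
This says $\eta\ge K^{-r_J}/(123\cdot4^J)$. By Eq (18), the error is $2n\eta=m\sigma\eta/J$, which proves the theorem. □
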